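# THE PRICE OF FAILURE ATTRIBUTION: MINIMAX RATES WITH SINGULAR OR UNKNOWN CHANNELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coordinator of LLM agents has to separate how good each agent is from how well each pair works together. In the sequential-stage model of Anonymous (2026), this is possible when failures are labeled through a known, invertible confusion matrix $M$, at a price $\sigma_{\min}(M)^{-1}$ for each plan. We determine the optimal price of learning the whole population. Consider $N\ge3$ agents with symmetric compatibilities and parameters bounded away from 0 and 1. With $M$ known, a small error $\epsilon$ in every parameter takes order

$$\big(N^2+N\rho_2^{-2}+\rho_3^{-2}\big)/\epsilon^2$$

adaptively chosen episodes, apart from logarithmic factors that we also determine. Here $\rho_2\ge\rho_3\ge\sigma_{\min}(M)/\sqrt3$ are the two nontrivial singular values of the normalized channel. The smallest singular value is therefore paid for only once, however many agents there are. If the population is *diverse* by a fixed margin, the same rate is optimal when $M$ is unknown and no failure has been audited. Diversity is an explicit condition that almost every population meets with some margin. If instead $M$ is known and the verifiers are not all equally competent, invertibility is unnecessary: a labeler that blames every interaction failure on the implementer can still identify every parameter.

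## 1 INTRODUCTION

LLM agents that do well alone often do badly together (Cemri et al., 2025; Khatua et al., 2026). A coordinator therefore needs to know whether a run of failures is due to an agent or to a pairing. Anonymous (2026) study this question in a model where implementer $i$ and verifier $j$ succeed with probability $a_ib_jk_{ij}$, the product of two competences and a compatibility. Their Theorem 1 shows that outcomes alone do not determine the factors. It also shows that labels naming the failed stage do, provided the confusion matrix $M$ is known and invertible, and it bounds the asymptotic error on one plan by a multiple of $1/(\sigma_{\min}(M)\sqrt n)$.

That theorem suggests that a labeler must be audited before use and should be chosen by $\sigma_{\min}(M)$. Both requirements are costly. An audit needs failures whose true cause is known. Moreover, the LLMs measured in that paper tend to report interaction failures as implementation failures, which pushes $\sigma_{\min}$ toward zero.

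**Plans carry information about one another.** Suppose the label says only whether the verifier failed, so that $\sigma_{\min}(M)=0$. On plan $(i,j)$ the verifier is blamed with probability $a_i(1-b_j)$. For two agents, these frequencies give $a_1/a_2$ and $(1-b_1)/(1-b_2)$. Swapping roles leaves compatibility unchanged, so the success rates give $a_1b_2/(a_2b_1)$, and hence $b_1/b_2$. If $b_1\ne b_2$, the two ratios determine $b_1$ and $b_2$, and the other parameters follow. We work out how much can be gained by combining plans in this way.

**Contributions.** We assume symmetric compatibilities, as Anonymous (2026) do by default, and one channel shared by all plans. The rates assume $N\ge3$ and parameters bounded away from 0 and 1.

1. A necessary and sufficient condition for identification under a known channel, which includes singular channels (Theorem 1(i)).
2. Identification of a diverse population together with an unknown invertible channel. Generically, three agents are necessary and sufficient (Theorem 1(ii) and (iii)).
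3. The finite-sample minimax error over adaptive procedures, up to constants that do not depend on $N$, $M$ or the confidence level. We obtain it for known channels and, in diverse populations, for unknown ones (Theorem 2).
4. A procedure attaining these rates, which reduces any population to a panel of bounded size (Section 3).

**Related work.** The closest result is Theorem 1 of Anonymous (2026), whose model we use and whose rescaling argument supplies one of our lower-bound families. Wu et al. (2026) give conditional identifiability results for agent and compatibility effects in a logistic model with solo observations. Kaluguri & Karamchandani (2026) study regret in cascades with noisy binary feedback. Work on uncertain failure causes uses second-stage inspection (Flehinger et al., 1996) or an invertible classification matrix (Balanos et al., 2026).

The idea that error rates can be learned without ground truth is old. Known routes include several conditionally independent reports (Dawid & Skene, 1979; Hui & Walter, 1980; Allman et al., 2009; Liley et al., 2025), widely scattered class probabilities (Li et al., 2021), and a parametric outcome model (Duan et al., 2021). Ours is nearest to the last, since it uses one label per failure and the product structure across plans. Our tools include principal inertia components (Calmon et al., 2017) and barycentric spanners (Awerbuch & Kleinberg, 2008).

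## 2 PROBLEM FORMULATION

**Agents and plans.** We fix one task context. The parameter $\theta=(a,b,k)$ consists of implementation competences $a_i$, verification competences $b_j$ and compatibilities $k_{ij}=k_{ji}$, for $i,j\in[N]$. All entries lie in $(0,1)$. The diagonal entry $k_{ii}$ is the solo parameter, written $s_i$ by Anonymous (2026). Plan $(i,j)$ succeeds with probability $p_{ij}=a_ib_jk_{ij}$. Its first failing stage is implementation ($\mathsf I$), verification ($\mathsf T$) or interaction ($\mathsf X$) with probabilities

$$q_{ij}=(1-a_i,\ \ a_i-a_ib_j,\ \ a_ib_j-p_{ij})^\top .$$

**Labels.** A *channel* is any column-stochastic $3\times3$ matrix $M=(m_{\mathsf I},m_{\mathsf T},m_{\mathsf X})$. A failure with cause $c$ receives a label drawn from $m_c$. An episode thus has four possible results, with law $P_{ij}=(p_{ij},r_{ij})$, where $r_{ij}=Mq_{ij}$. Setting $u=m_{\mathsf T}-m_{\mathsf I}$ and $v=m_{\mathsf X}-m_{\mathsf T}$ gives

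$$r_{ij}=m_{\mathsf I}+a_i(u+b_jv)-p_{ij}m_{\mathsf X}.\tag{1}$$

**Definition 1 (Channel constants).** Let $\mu=m_{\mathsf I}+m_{\mathsf T}+m_{\mathsf X}$ and $\|x\|_M^2=\sum_{\ell:\mu_\ell>0}x_\ell^2/\mu_\ell$. Let $B$ be $M$ with each nonzero row $\ell$ divided by $\sqrt{\mu_\ell}$. Write its singular values as $1=\rho_1\ge\rho_2\ge\rho_3$, and put

$$\kappa=\min\{\|u\|_M,\|v\|_M\}/\sqrt2 .$$

The squares of $\rho_2$ and $\rho_3$ are the principal inertia components of the channel under a uniform cause. Lemma 1 shows that $\sigma_{\min}(M)/\sqrt3\le\rho_3\le\kappa\le\rho_2$. The constant $\rho_3$ vanishes when $M$ is singular, $\kappa$ when two consecutive stages are labeled identically, and $\rho_2$ when the label is independent of the cause.

**Definition 2 (Diversity).** Let $\mathrm{rg}(x)=\max_ix_i-\min_ix_i$ and

$$\Delta(\theta)=\max_j\ \min_{f\text{ affine}}\ \max_i|p_{ij}-f(a_i)| .$$

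A population is *$\eta$-diverse* if $\mathrm{rg}(a)$, $\mathrm{rg}(b)$ and $\Delta(\theta)$ are all at least $\eta$. It is *diverse* if this holds for some $\eta>0$.

The last condition asks for one verifier whose success rate is not an affine function of its partner's competence. A few agents suffice to make a population diverse. The coordinator is not told which ones they are.

**Objective.** We call $\theta$ *identified* if no other parameter produces the same laws $(P_{ij})$. When $M$ is unknown, the competing parameter may use any channel.

A *procedure* chooses $n$ plans adaptively, observes their results and returns $\hat\theta$. Its accuracy on a class of instances is the least $\epsilon$ such that $\Pr(\|\hat\theta-\theta\|_\infty\le\epsilon)\ge1-\delta$ throughout the class. The *minimax error* $\epsilon^\star$ is the infimum of this accuracy over procedures. An *audit* of size $n_0$ is an additional independent sample of $n_0$ labels from each column of $M$.

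Let $\Theta_\eta$ contain the parameters with all entries in $[\eta,1-\eta]$, and let $\Theta^{\rm div}_\eta$ contain its $\eta$-diverse members. Let $\mathcal M(M)$ contain all channels whose constants $\rho_2,\rho_3,\kappa$ are each within a factor 3 of those of $M$.

## 3 PANEL CALIBRATION

The procedure takes $n$, $\delta$ and $\eta$ as inputs. It expresses every agent as a combination of a few others and then estimates those few accurately.

We use the following fact (Awerbuch & Kleinberg, 2008). A finite family of vectors in $\mathbb R^d$ contains a *spanner*: at most $d$ members of which every member is a linear combination with coefficients in $[-1,1]$. Indeed, choose from the family a basis of its span with maximal volume and apply Cramer's rule.

### 3.1 Measuring success rates

Run each plan $\lfloor n/(3N^2)\rfloor$ times and record the success frequencies $\hat p_{ij}$.

### 3.2 Choosing the panel

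For every $i$, run plans $(i,1)$ and $(1,i)$ a further $\lfloor n/(6N)\rfloor$ times. Call the empirical laws $\tilde P=(\tilde p,\tilde r)$, and define

$$\tilde g_i=\frac{\max\{\tilde p_{1i},\eta^3\}}{\max\{\tilde p_{i1},\eta^3\}},\qquad \phi_i=\big(\tilde P_{i1},\ \tilde g_i\tilde P_{i1},\ \tilde P_{1i},\ \tilde P_{1i}/\tilde g_i\big)\in\mathbb R^{16}.$$

Let $S_0$ index a spanner of the $\phi_i$, so that $\phi_i=\sum_{h\in S_0}\lambda_{ih}\phi_h$ with $|\lambda_{ih}|\le1$. Let $S_1$ index a spanner of the vectors $(\hat p_{hj})_{h\in S_0}$, $j\in[N]$. Let $(i^*,j^*)$ maximize the absolute value of

$$R_{ij}=\hat p_{ij}-\sum_{h\in S_0}\lambda_{ih}\hat p_{hj}.$$

The *panel* is $S=S_0\cup S_1\cup\{i^*,j^*\}$. It has at most 34 members, and its construction does not use $M$.

### 3.3 Fitting the panel and extending the fit

Run each plan in $S\times S$ a further $n_3=\lfloor n/(3|S|^2)\rfloor$ times. Write $H(P,P')=|\sqrt P-\sqrt{P'}|$ for Hellinger distance, where $|\cdot|$ is the Euclidean norm. Set $\Lambda=\log(10^5/\delta)$.

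Choose any panel parameter $\theta'$ with entries in $[\eta,1-\eta]$, and any channel $M'$, whose laws are all within Hellinger distance $5\sqrt{\Lambda/n_3}$ of the new empirical laws. If $M$ is known, require $M'=M$. If there is an audit, require each column of $M'$ to be within $5\sqrt{\Lambda/n_0}$ of its empirical law. Return

$$\hat a_i=\sum_{h\in S_0}\lambda_{ih}a'_h,\qquad \hat b_i=\sum_{h\in S_0}\lambda_{ih}b'_h,\qquad \hat k_{ij}=\hat k_{ji}=\frac{\hat p_{ij}}{\hat a_i\hat b_j}\quad(i\le j),$$

clipping each value to $[\eta,1-\eta]$ as it is computed. If $n<3N^2$ or no fit exists, return $1/2$ in every entry.

## 4 ANALYSIS: WHAT ATTRIBUTION IDENTIFIES AND WHAT IT COSTS

We state the identification result first and the rates second. Appendix A contains the proofs.

**Theorem 1 (Identification).** *Let $N\ge2$ and let compatibilities be symmetric.*

*(i)* ***Known channel.*** *The parameter $\theta$ is identified if and only if either $M$ is invertible, or $\kappa>0$ and $b$ is not constant.*

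*(ii)* ***Unknown channel.*** *A diverse $\theta$ is identified if and only if $M$ is invertible. In that case $M$ is identified too.*

*(iii)* ***The role of diversity.*** *Let $M$ be unknown. For Lebesgue-almost every $(\theta,M)$, the parameter $\theta$ is identified when $N\ge3$ and is not identified when $N=2$. If $M$ has positive entries and any one of $a$, $b$, $k$ is constant, then $\theta$ is not identified.*

Part (ii) does not assume that the labeler is right more often than chance. Even a permutation of the labels is recovered.

To state the rates, define

$$\mathcal E(\gamma)=\min\left\{1,\ \sqrt{\frac1n\left(N^2\log\frac N\delta+\frac{N}{\rho_2^2}\log\frac N\delta+\frac1{\gamma^2}\log\frac1\delta\right)}\right\},$$

with $1/0=\infty$.

**Theorem 2 (Minimax price of attribution).** *Fix $0<\eta\le1/50$ and let compatibilities be symmetric. The following hold for all $N\ge3$, $n\ge1$, $0<\delta\le1/4$ and every channel $M$, with constants depending only on $\eta$.*

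*(i)* ***Known channel.*** *Over $\Theta_\eta$, $\epsilon^\star\asymp\mathcal E(\rho_3)$.*

*(ii)* ***Known channel, diverse population.*** *Over $\Theta_\eta^{\rm div}$, $\epsilon^\star\asymp\mathcal E(\kappa)$. The upper bound needs only $\theta\in\Theta_\eta$ and $\mathrm{rg}(b)\ge\eta$.*

*(iii)* ***Unknown channel, diverse population.*** *Over $\Theta_\eta^{\rm div}\times\mathcal M(M)$ with no audit, $\epsilon^\star\asymp\mathcal E(\rho_3)$.*

*(iv)* ***Audited channel, diverse population.*** *Over the class in (iii) with an audit of size $n_0\ge1$,*

$$\epsilon^\star\lesssim\mathcal E\Big(\sqrt{\rho_3^2+\min\{1,n_0/n\}\,\kappa^2}\Big).$$

*The matching lower bound holds if $n_0\ge n$ or if all entries of $m_{\mathsf T}$ are at least $\eta$.*

*Panel calibration attains every upper bound. In (iii) and (iv) it is given neither $M$ nor its constants.*

The three terms in $\mathcal E$ correspond to the three stages of Section 3. Each pair needs a success rate, whose cost does not depend on the channel. Each agent must be related to the panel, at a cost set by the channel's *most* informative direction. Only the panel pays for the least informative direction.

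For comparison, ignore logarithms and the common factor $\epsilon^{-2}$. Applying the bound of Anonymous (2026) to every plan calls for $N^2\sigma_{\min}^{-2}$ episodes. Applying it to the solo plans, and using outcomes for the rest, calls for $N^2+N\sigma_{\min}^{-2}$. Theorem 2(i) is never worse than this in order. It is better by a factor of order at least $N$ when $\rho_2\asymp1$ and $0<\sigma_{\min}\le1/N$. The bound in (ii) stays finite at $\sigma_{\min}=0$ as long as $\kappa>0$.

Comparing (ii) with (iii) shows when knowledge of the channel matters. If $\rho_3\ge\min\{1/N,\rho_2/\sqrt N\}$, even exact knowledge of $M$ improves the minimax error over diverse populations by at most a constant factor.

Symmetry of compatibility cannot be omitted.

**Proposition 1 (Directed compatibilities).** *Suppose $k_{ij}$ and $k_{ji}$ are separate free parameters. With $M$ known, $\theta$ is identified if and only if $M$ is invertible. With $M$ unknown, $\theta$ is never identified.*

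## 5 IMPLICATIONS FOR MEASURED CHANNELS

Anonymous (2026) find that LLM labelers mainly err by reporting $\mathsf X$ as $\mathsf I$. An idealized version of this bias is

$$M^{(\xi)}=\begin{pmatrix}1&0&1-\xi\\0&1&0\\0&0&\xi\end{pmatrix},$$

where $\xi$ is the recall of $\mathsf X$. Direct calculation gives $\sigma_{\min}\le\xi$, $\rho_2=1$, $\rho_3^2=\xi/(2-\xi)$ and $\kappa\ge1/\sqrt2$. Over $\Theta_\eta^{\rm div}$, again omitting logarithms and $\epsilon^{-2}$, the episode counts are as follows.

| Analysis | Channel | Episodes |
|---|---|---|
| Earlier bound, applied to solo plans | known | $N^2+N/\xi^2$ or more |
| Theorem 2(iii), optimal | unknown | $N^2+1/\xi$ |
| Theorem 2(ii), optimal | known | $N^2$ |

Once known, this bias costs only a constant factor relative to perfect labels, even at zero recall of $\mathsf X$.

The distinction also appears in the published measurements. GPT-4.1 has the smallest reported value of $\sigma_{\min}$, namely $0.14$. On full traces it emits label $\mathsf T$ for 75% of verification failures and for no other failures (Anonymous, 2026, Section 5 and Table 3). That row alone gives $\kappa\ge0.75/\sqrt{1.5}>0.6$ for its empirical channel, against a maximum possible value of 1.

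## 6 DISCUSSION

No single number ranks labelers in this model. The per-agent cost depends on $\rho_2$. In a diverse population, the one-time cost depends on $\kappa$ if the channel is known and on $\rho_3$ if it is not.

Our results concern estimation with fixed parameters and a shared channel. They do not cover drift, regret, or labelers whose errors depend on the agents involved. The constants are not optimized, and we make no claim about practical performance at small $N$.

Two cases remain open. For audits smaller than $n$, we have not determined the optimal rate uniformly as entries of $m_{\mathsf T}$ approach zero. For unknown channels, we have not classified identification for every non-diverse population.

## A PROOFS

Constants in $\lesssim$ and $O(\cdot)$ depend only on $\eta$ unless stated otherwise.

### A.1 Preliminaries

**Lemma 1.** *We have $\rho_1=1$, $\sigma_{\min}(M)/\sqrt3\le\rho_3\le\kappa\le\rho_2$, and*

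$$\rho_2\le\|u\|_M+\|v\|_M\le2\sqrt2\,\rho_2 .$$

*Every unit vector $(s,t)$ satisfies $\|su+tv\|_M\ge\rho_3$, and some unit vector satisfies $\|su+tv\|_M\le\sqrt3\rho_3$.*

*Proof.* Note that $\|Mx\|_M=|Bx|$. Cauchy–Schwarz gives $(Mx)_\ell^2/\mu_\ell\le\sum_cM_{\ell c}x_c^2$. Hence $|Bx|\le|x|$, with equality at $x=\mathbf 1$. So $\rho_1=1$, and $\rho_2,\rho_3$ are the maximum and minimum of $|Bx|/|x|$ on $\mathbf 1^\perp$. The comparison with $\sigma_{\min}$ follows from $\mu_\ell\le3$.

Next, $su+tv=Mx$ for $x=(-s,s-t,t)^\top$. As $(s,t)$ ranges over unit vectors, $x$ takes every direction in $\mathbf 1^\perp$ and has length in $[1,\sqrt3]$. The vectors $x$ giving $u$ and $v$ have length $\sqrt2$. The remaining claims follow. □

**Lemma 2.** *Let $\hat P$ be the empirical law of $m$ independent draws from a law $P$ on at most four points. Then $H(\hat P,P)\le5\sqrt{x/m}$ with probability at least $1-8e^{-x}$.*

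*Proof.* For a cell of probability $f$, Bernstein's inequality gives $|\hat f-f|\le\sqrt{2fx/m}+x/m$ with probability at least $1-2e^{-x}$. Bound $|\hat f^{1/2}-f^{1/2}|$ by $|\hat f-f|/\sqrt f$ if $f\ge x/m$, and by $|\hat f-f|^{1/2}$ otherwise. Either bound is at most $2.5\sqrt{x/m}$. Take a union bound and sum the squares. □

We will repeatedly use $r_{ij,\ell}\le\mu_\ell$ and the following consequence of $H(P,P')\le e$: corresponding cell probabilities satisfy

$$|f'-f|\le e\big(\sqrt f+\sqrt{f'}\big)\le e\big(2\sqrt f+e\big).\tag{2}$$

### A.2 Reduction to the panel

**Lemma 3.** *Let $\theta\in\Theta_\eta$, $\rho_2>0$ and $0<\epsilon\le1$. Suppose $|\hat p_{ij}-p_{ij}|\le\epsilon$ for all plans, and $H(\tilde P,P)\le\epsilon\rho_2$ for all plans of Section 3.2. Then, for every $i$,*

$$\sum_h\lambda_{ih}=1,\qquad a_i=\sum_h\lambda_{ih}a_h+O(\epsilon),\qquad b_i=\sum_h\lambda_{ih}b_h+O(\epsilon).\tag{3}$$

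*There are also $\eta',\epsilon_0>0$, depending only on $\eta$, with the following properties when $\epsilon\le\epsilon_0$. If $\mathrm{rg}(b)\ge\eta$, then $\mathrm{rg}(b_S)\ge\eta'$. If $\theta$ is $\eta$-diverse, then its restriction $\theta_S$ is $\eta'$-diverse.*

*Proof.* The first four coordinates of each $\phi_i$ sum to one, which gives $\sum_h\lambda_{ih}=1$. For the rest of (3), it suffices to find linear functionals, independent of $i$, that send $\phi_i$ to $a_i+O(\epsilon)$ and to $b_i+O(\epsilon)$. These may depend on $\theta$ and $M$, since the procedure does not use them.

*An informative label.* Put $w=u+b_1v$. By Lemma 1, $\|w\|_M+2\|v\|_M\ge\rho_2$. So there are $z\in\{w,v\}$ and a label $\ell$ with

$$|z_\ell|\ge\rho_2\sqrt{\mu_\ell}/6>0 .$$

Both $w$ and $v$ are differences of convex combinations of columns of $M$. Thus $|z_\ell|\le\mu_\ell$, and so $\rho_2\le6\sqrt{\mu_\ell}$.

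On $\mathbb R^4$, let $\Sigma$ be the coordinate sum and define the linear functional

$$F(p,r)=r_\ell+p\,m_{\mathsf X,\ell}-m_{\mathsf I,\ell}\,\Sigma(p,r).$$

By (1), $F(P_{ij})=a_i(u_\ell+b_jv_\ell)$. By (2), $|\tilde r_\ell-r_\ell|\le8\epsilon\rho_2\sqrt{\mu_\ell}$ and $|\tilde p-p|\le2\epsilon\rho_2$. Since $m_{\mathsf X,\ell}\le\sqrt{\mu_\ell}$,

$$|F(\tilde P)-F(P)|\le10\epsilon\rho_2\sqrt{\mu_\ell}\le60\epsilon|z_\ell|.$$

*The functionals.* Symmetry of $k$ gives $\tilde g_i=a_1b_i/(a_ib_1)+O(\epsilon)$, and $\tilde g_i\in[\eta^3,\eta^{-3}]$. If $z=w$, put $G=F/w_\ell$. Then

$$G(\tilde P_{i1})=a_i+O(\epsilon),\qquad (b_1/a_1)\,G(\tilde g_i\tilde P_{i1})=b_i+O(\epsilon).$$

If $z=v$, put $G=(F/a_1-u_\ell\Sigma)/v_\ell$. Then

$$G(\tilde P_{1i})=b_i+O(\epsilon),\qquad (a_1/b_1)\,G(\tilde P_{1i}/\tilde g_i)=a_i+O(\epsilon).$$

Applying these functionals to $\phi_i=\sum_h\lambda_{ih}\phi_h$ proves (3), because $\sum_h|\lambda_{ih}|\le16$.

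*Diversity.* By (3), $\mathrm{rg}(a)\le32\,\mathrm{rg}(a_S)+O(\epsilon)$, and likewise for $b$. This proves the claims about ranges.

Now let $\theta$ be $\eta$-diverse and put $\zeta=\Delta(\theta_S)\le1$. For $j\in S$, choose an affine $f_j$ with $|p_{ij}-f_j(a_i)|\le\zeta$ for all $i\in S$. Its slope is bounded because $\mathrm{rg}(a_S)\gtrsim1$. Since $i^*,j^*\in S$, (3) gives

$$R_{i^*j^*}=f_{j^*}(a_{i^*})-f_{j^*}\Big(\sum_h\lambda_{i^*h}a_h\Big)+O(\zeta+\epsilon)=O(\zeta+\epsilon).$$

By maximality, the same bound holds for every $R_{ij}$.

Fix any $j\in[N]$. The second spanner gives coefficients $|\nu_{j'}|\le1$ with $\hat p_{hj}=\sum_{j'\in S_1}\nu_{j'}\hat p_{hj'}$ for all $h\in S_0$. The affine function $f=\sum_{j'}\nu_{j'}f_{j'}$ has bounded slope and satisfies $\hat p_{hj}=f(a_h)+O(\zeta+\epsilon)$ on $S_0$. Therefore, for every $i\in[N]$,

$$p_{ij}=\sum_h\lambda_{ih}f(a_h)+O(\zeta+\epsilon)=f(a_i)+O(\zeta+\epsilon).$$

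Thus $\eta\le\Delta(\theta)\lesssim\zeta+\epsilon$, and $\zeta\gtrsim1$ when $\epsilon$ is small. □

### A.3 Stability on the panel

In this subsection, $(\theta,M)$ and $(\theta',M')$ are instances on a finite population $S$. Both parameters have entries in $[\eta,1-\eta]$, and

$$H(P_{ij},P'_{ij})\le e\qquad\text{for all }i,j\in S,$$

where $e=0$ is allowed. Constants may also depend on $\eta'$ and $|S|$. Channel constants refer to $M$, and bounds with a zero denominator are vacuous. Write $\mathrm{err}=\|a'-a\|_\infty+\|b'-b\|_\infty$.

We have $|p'_{ij}-p_{ij}|\le2e$. Symmetry gives $p_{ij}/p_{ji}=a_ib_j/(a_jb_i)$, and likewise with primes. Consequently,

$$\frac{a_ib'_i}{a'_ib_i}=\frac{a_jb'_j}{a'_jb_j}+O(e)\qquad\text{for all }i,j.\tag{4}$$

**Lemma 4 (Known channel).** *If $M'=M$, then $\mathrm{err}\lesssim e/\rho_3$. If also $\mathrm{rg}(b)\ge\eta'$, then $\mathrm{err}\lesssim e/\kappa$.*

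*Proof.* Put $w_j=u+b_jv$ and $w'_j=u+b'_jv$. By (2), $|r'_{ij,\ell}-r_{ij,\ell}|\le2e\sqrt{\mu_\ell}$. Since $\|m_{\mathsf X}\|_M\le1$, equation (1) yields

$$\|a'_iw'_j-a_iw_j\|_M\lesssim e.\tag{5}$$

The vector in (5) is $(a'_i-a_i)u+(a'_ib'_j-a_ib_j)v$. By Lemma 1, both coefficients are $O(e/\rho_3)$. This proves the first claim.

For the second, let $D=\|u\|_M+\|v\|_M$, so that $\kappa\le D\le2\sqrt2$. Two of the $w_j$ differ by a multiple of $v$ with coefficient at least $\eta'$, and $u=w_j-b_jv$. Hence $\max_j\|w_j\|_M\gtrsim D$.

By (5), $w'_j=(a_i/a'_i)w_j+O(e)$ in the norm $\|\cdot\|_M$. Compare different $i$ at a maximizing $j$. This gives a number $x$ with $a_i/a'_i=x+O(e/D)$ for all $i$. By (4), there is also a number $y$ with $b'_j=yb_j+O(e/D)$ for all $j$. Substituting back,

$$\|(1-x)u+(y-x)b_jv\|_M\lesssim e\qquad\text{for all }j.$$

Taking a difference in $j$ gives $|y-x|\,\|v\|_M\lesssim e$, and then $|1-x|\,\|u\|_M\lesssim e$. So $x$ and $y$ are both $1+O(e/\kappa)$. □

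**Lemma 5 (Unknown channel).** *If $\theta$ is $\eta'$-diverse, then $\mathrm{err}\lesssim e/\rho_3$ for every $M'$.*

*Proof.* Put $\epsilon=e/\rho_3$, so that $e\le\epsilon$. We may assume that $\epsilon$ is below a small constant.

*Step 1: independence.* We claim that

$$\max_{i,j}|c_0+c_1a_i+c_2a_ib_j+c_3p_{ij}|\le\zeta\quad\Longrightarrow\quad\max_m|c_m|\lesssim\zeta.\tag{6}$$

For each $j$, the first three terms are affine in $a_i$, so $|c_3|\Delta(\theta)\le\zeta$. A difference in $j$ then bounds $c_2$, a difference in $i$ bounds $c_1$, and the bound on $c_0$ follows.

Let $Q$ be the $3\times|S|^2$ matrix with columns $q_{ij}$. Since

$$x^\top q_{ij}=x_1+(x_2-x_1)a_i+(x_3-x_2)a_ib_j-x_3p_{ij},$$

(6) shows that the third singular value of $Q$ is $\gtrsim1$.

*Step 2: eliminating the channels.* Row $\ell$ of $B$ has norm at least $\rho_3$ and at most $\sqrt{\mu_\ell}$. Hence $e\le\rho_3\le\sqrt{\mu_\ell}$, and (2) gives $\|r'_{ij}-r_{ij}\|_M\lesssim e$. With $A=M^{-1}M'$, it follows that

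$$AQ'=Q+O(\epsilon).$$

By Step 1, the right side has a bounded right inverse $W$. Thus $A^{-1}=Q'W$ is bounded, and $Q'=A^{-1}Q+O(\epsilon)$.

Each row of $Q$ is a combination of $1,a_i,a_ib_j,p_{ij}$ whose coefficients sum to zero. The first row of $Q'$ is $1-a'_i$, and its first two rows sum to $1-a'_ib'_j$. We obtain bounded coefficients with $\sum_mc_m=\sum_md_m=1$ and

$$a'_i=c_0+c_1a_i+c_2a_ib_j+c_3p_{ij}+O(\epsilon),\tag{7}$$

$$a'_ib'_j=d_0+d_1a_i+d_2a_ib_j+d_3p_{ij}+O(\epsilon).\tag{8}$$

*Step 3: $b'$ is not nearly constant.* Let $\beta$ be an entry of $b'$. Subtract $\beta$ times (7) from (8) and apply (6). This gives $|d_m-\beta c_m|\lesssim\mathrm{rg}(b')+\epsilon$. Summing over $m$ gives $\eta\le1-\beta\lesssim\mathrm{rg}(b')+\epsilon$. So $\mathrm{rg}(b')\gtrsim1$.

*Step 4: $c_3$ and $d_3$ are small.* Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto $\{\mathbf 1,a\}^\perp$. Put $y=\Pi a'$ and $z_j=\Pi(p_{ij})_{i\in S}$. By (7) and (8),

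$$y=c_3z_j+O(\epsilon),\qquad b'_jy=d_3z_j+O(\epsilon)\qquad\text{for all }j.$$

Diversity gives $|z_j|\ge\eta'$ for some $j$. Hence $|c_3|+|d_3|\lesssim|y|+\epsilon$. Also $|y|\lesssim|c_3|+\epsilon$.

If $|c_3|\le\epsilon$, then $y=O(\epsilon)$. Otherwise $d_3/c_3$ is bounded, and eliminating $z_j$ gives $(b'_j-d_3/c_3)y=O(\epsilon)$ for all $j$. Step 3 again gives $y=O(\epsilon)$. In both cases, $c_3,d_3=O(\epsilon)$.

*Step 5: recovering $a$.* A difference in $j$ in (7) now gives $c_2=O(\epsilon)$. So $a'_i=c_0+c_1a_i+O(\epsilon)$. Substituting in (8),

$$(c_0b'_j-d_0)+a_i\,(c_1b'_j-d_1-d_2b_j)=O(\epsilon).$$

Since $\mathrm{rg}(a)\ge\eta'$, both brackets are $O(\epsilon)$. The first bracket and Step 3 give $c_0,d_0=O(\epsilon)$. The coefficient sums then give $c_1=1+O(\epsilon)$ and $d_1+d_2=1+O(\epsilon)$. Therefore

$$a'_i=a_i+O(\epsilon),\qquad b'_j=d_1+d_2b_j+O(\epsilon).$$

*Step 6: recovering $b$.* By (4), the ratio $b'_j/b_j=d_1/b_j+d_2+O(\epsilon)$ is constant in $j$ up to $O(\epsilon)$. Since $\mathrm{rg}(b)\ge\eta'$, we get $d_1=O(\epsilon)$. Thus $b'_j=b_j+O(\epsilon)$. □

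### A.4 Proof of Theorem 1

We use two perturbations. The first is

$$\theta[x,y]=\big(xa,\ (y/x)b,\ k/y\big),$$

which is a valid parameter for $x,y$ near 1. It preserves every $p_{ij}$. With the channel fixed, it changes $r_{ij}$ by

$$a_i\big\{(x-1)u+(y-1)b_jv\big\}.\tag{9}$$

The second also moves the channel. By Lemma 1, fix a unit vector $(s,t)$ with $s\le0$ and $\|su+tv\|_M\le\sqrt3\rho_3$. For small $\tau>0$, put

$$\theta^\tau=\theta\Big[\frac1{1+\tau s},\frac1{1+\tau t}\Big],\qquad M^\tau=(m_{\mathsf I},\ m_{\mathsf T}+\tau su,\ m_{\mathsf X}).$$

The new column is a convex combination of $m_{\mathsf T}$ and $m_{\mathsf I}$, so $M^\tau$ is a channel. Its column differences are $(1+\tau s)u$ and $v-\tau su$. By (1),

$$r^\tau_{ij}-r_{ij}=-\frac{\tau a_ib_j}{1+\tau t}\,(su+tv).\tag{10}$$

**(i)** Any two parameters lie in a common $\Theta_\eta$. Sufficiency therefore follows from Lemma 4 with $S=[N]$ and $e=0$, together with $k_{ij}=p_{ij}/(a_ib_j)$.

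For necessity, we make (9) vanish. If $u=0$, vary $x$ alone. If $v=0$, vary $y$ alone. If $M$ is singular and $b\equiv\beta$, then $su+tv=0$, and we take $x=1+\tau s$ and $y=1+\tau t/\beta$.

**(ii)** If $M$ is invertible, Lemma 5 with $e=0$ identifies $\theta$. The matrix $Q$ has rank three by Step 1, so $MQ$ determines $M$. If $M$ is singular, (10) vanishes while $\theta^\tau\ne\theta$.

**(iii)** For $N\ge3$, the population is diverse whenever the polynomial

$$(b_1-b_2)\det\big[(1,a_i,p_{i1})\big]_{i=1,2,3}$$

is nonzero. This polynomial is not identically zero, and singular channels form a null set. So (ii) applies almost everywhere.

For $N=2$, the pair $(\theta,M)$ has $7+6=13$ free coordinates and the four laws have 12. The map between them is polynomial, so its Jacobian attains its maximum rank on an open set of full measure. By the constant rank theorem, each point of that set lies on a curve of instances with identical laws.

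Moreover, $Q$ has rank three almost everywhere. Indeed, when $b_1\ne b_2$, the determinant $\det(q_{11},q_{12},q_{22})$ is a nonconstant affine function of $k_{22}$. At such points, $\theta$ and the laws determine $M$. Hence $\theta$ must vary along the curve.

Finally, let $M$ have positive entries. In each case below, columns not mentioned are unchanged, and (1) shows that all laws are preserved.

- If $a\equiv\alpha$, use $\theta[x,1]$ and define $m'_{\mathsf I}$ by $(1-x\alpha)m'_{\mathsf I}+x\alpha m_{\mathsf T}=(1-\alpha)m_{\mathsf I}+\alpha m_{\mathsf T}$.
- If $b\equiv\beta$, use $\theta[1,y]$ and define $m'_{\mathsf T}$ by $(1-y\beta)m'_{\mathsf T}+y\beta m_{\mathsf X}=(1-\beta)m_{\mathsf T}+\beta m_{\mathsf X}$.
- If $k\equiv k_0$, use $\theta[x,1]$ with $m'_{\mathsf T}=m_{\mathsf I}+u/x$ and $m'_{\mathsf X}=m_{\mathsf X}+(m'_{\mathsf T}-m_{\mathsf T})/(1-k_0)$.

The new columns sum to one and are positive for $x,y$ near 1. □

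### A.5 Proof of Theorem 2: upper bounds

Let $\mathcal E$ be the claimed rate. We may assume that it is below a small constant, since the error never exceeds one. Then $n\ge3N^2$, and rounding down the sample sizes loses at most a factor of two.

Sections 3.1 and 3.2 use at most $2N^2$ empirical laws. Apply Lemma 2 with $x=\log(32N^2/\delta)$. With probability at least $1-\delta/2$, the hypotheses of Lemma 3 hold with $\epsilon=O(\mathcal E)$. Condition on any such history. Then (3) holds, and the panel inherits whichever diversity assumption is in force.

Section 3.3 uses at most $34^2+3$ further empirical laws. By Lemma 2, the true instance satisfies all fitting constraints with conditional probability at least $1-\delta/2$. On that event a fit exists. Its laws are within Hellinger distance

$$e=10\sqrt{\Lambda/n_3}\lesssim\sqrt{\log(1/\delta)/n}$$

of the true laws. Lemma 4 gives $\mathrm{err}\lesssim\mathcal E$ in (i) and (ii), and Lemma 5 gives it in (iii).

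In (iv), corresponding columns of $M$ and $M'$ are also within Hellinger distance $e_0=10\sqrt{\Lambda/n_0}$. By joint convexity of $H^2$, replacing $M'$ by $M$ moves each fitted law by at most $e_0$. Lemma 4 therefore applies to $(\theta',M)$ with $e+e_0$ in place of $e$. Together with Lemma 5, this gives

$$\mathrm{err}\lesssim\min\Big\{\frac e{\rho_3},\frac{e+e_0}\kappa\Big\}\lesssim\sqrt{\frac{\log(1/\delta)}{n\rho_3^2+\min\{n,n_0\}\kappa^2}}\le\mathcal E .$$

In every case, (3) extends the bound to all $\hat a_i$ and $\hat b_i$. Since $\hat a_i\hat b_j\ge\eta^2$ and $|\hat p_{ij}-p_{ij}|\lesssim\mathcal E$, it extends to all $\hat k_{ij}$. □

### A.6 Proof of Theorem 2: lower bounds

Write $\mathbb P$ for the law of a procedure's whole history, and $T_{ij}$ for the number of times it runs plan $(i,j)$. The chain rule for adaptive sampling (see Kaufmann et al., 2016) gives

$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{i,j}\mathbb E[T_{ij}]\,\mathrm{KL}(P_{ij}\|P'_{ij})+n_0\sum_c\mathrm{KL}(m_c\|m'_c),\tag{11}$$

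where $n_0=0$ if there is no audit.

On $\Theta_\eta$, every $p_{ij}$ and every entry of $q_{ij}$ is at least $\eta^3$. Suppose the row sums of both channels lie between $\mu/2$ and $2\mu$. Bounding KL by $\chi^2$ gives

$$\mathrm{KL}(P_{ij}\|P'_{ij})\lesssim(p_{ij}-p'_{ij})^2+\|r_{ij}-r'_{ij}\|_M^2.\tag{12}$$

The next lemma is a Fano-type averaging argument in the style of Gerchinovitz et al. (2020). Its factor $\log K$ is familiar from noisy computation (Feige et al., 1994).

**Lemma 6.** *Consider instances indexed by $\omega\in\{0,1\}^K$ whose parameters are pairwise more than $2\epsilon$ apart in sup norm. Let $\omega^h$ be $\omega$ with bit $h$ flipped. If a procedure has accuracy at most $\epsilon$ on this family and $\delta\le1/4$, then*

$$\frac1{K2^K}\sum_{\omega,h}\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^h})\ge\frac14\log\frac K\delta .$$

*Proof.* The events $E_\omega=\{\|\hat\theta-\theta^\omega\|_\infty\le\epsilon\}$ are disjoint, so $\sum_h\mathbb P_\omega(E_{\omega^h})\le\delta$. The average of $\mathbb P_{\omega^h}(E_\omega)$ over $(\omega,h)$ is therefore at most $\delta/K$. Since $\mathbb P_\omega(E_\omega)\ge3/4$, data processing gives

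$$\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^h})\ge\tfrac34\log\frac1{\mathbb P_{\omega^h}(E_\omega)}-\log2 .$$

Average, apply Jensen's inequality, and use $\log2\le\frac12\log(K/\delta)$. □

**Base population.** Let $\theta^0$ have all entries $1/2$, except $a_2=b_2=k_{13}=k_{31}=3/4$. Both ranges equal $1/4$. Also $a_1=a_3$ and $p_{31}-p_{11}=1/16$, so agents $1,2,3$ give $\Delta\ge1/32>1/50$. The best affine approximation error on these three agents is continuous near $\theta^0$, because $a_1\ne a_2$. Thus all parameters within an absolute constant distance of $\theta^0$ lie in $\Theta_\eta^{\rm div}$.

Suppose a procedure has accuracy at most $\epsilon>0$. Since $\mathcal E\le1$, we may assume that $\epsilon$ is below a small absolute constant. Set $\tau=9\epsilon\le1/8$. In each family below, the parameters belong to the relevant class and are pairwise at least $\tau/4>2\epsilon$ apart.

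**The cost per pair.** Take $K=N(N+1)/2$, with one bit for each unordered pair, including the diagonal. Add $\tau\omega_{ij}$ to $k^0_{ij}$ and keep $M$ fixed. Each plan is affected by one bit, and by (12) the divergence per episode is $O(\tau^2)$. Equation (11) and Lemma 6 give $n\tau^2/K\gtrsim\log(K/\delta)$. Hence

$$n\epsilon^2\gtrsim N^2\log(N/\delta).$$

**The cost per agent.** Take $K=N$ and $x_i=1+\tau\omega_i$. Keep $M$ fixed and apply the rescaling of Anonymous (2026):

$$a_i=x_ia_i^0,\qquad b_i=x_ib^0_i,\qquad k_{ij}=k^0_{ij}/(x_ix_j).$$

Success rates are unchanged, and each plan is affected by at most two bits. By (1), a flip changes $r_{ij}$ by $O(\tau)u+O(\tau)v$. The divergence per episode is therefore $O(\tau^2\rho_2^2)$, by Lemma 1 and (12). Hence

$$n\epsilon^2\rho_2^2\gtrsim N\log(N/\delta).$$

These two bounds hold in all four parts. It remains to show $n\epsilon^2\gamma^2\gtrsim\log(1/\delta)$ for the appropriate $\gamma$. We use Lemma 6 with $K=1$.

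**Part (i).** Let $\theta$ have all entries $1/2$. Compare it with $\theta[1+\tau s,1+2\tau t]$, where $(s,t)$ is as in Appendix A.4. By (9), (11) and (12), the divergence in either direction is $O(n\tau^2\rho_3^2)$.

**Part (ii).** Compare $\theta^0$ with $\theta^0[1+\tau,1]$ if $\|u\|_M\le\|v\|_M$, and with $\theta^0[1,1+\tau]$ otherwise. By (9), the divergence is $O(n\tau^2\kappa^2)$. The channel is unchanged, so this also proves (iv) when $n_0\ge n$.

**Part (iii).** Compare $(\theta^0,M)$ with its perturbation $(\theta^\tau,M^\tau)$ from Appendix A.4. We first check that $M^\tau\in\mathcal M(M)$.

The row sums of $M^\tau$ lie between $\mu/2$ and $2\mu$. Also $M^\tau=MA$ for a matrix with $\|A-I\|_{\rm op}\le\sqrt2\tau\le1/2$. So the normalized singular values change by a factor of at most $2\sqrt2<3$. Furthermore,

$$\|\tau su\|_M\le\tau\min\big\{\|u\|_M,\ \|v\|_M+\sqrt3\rho_3\big\}\le4\tau\kappa\le\kappa/2.\tag{13}$$

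Thus $u$ and $v$ each move by at most half their length, and $\kappa$ also changes by a factor of at most $2\sqrt2$.

By (10), (11) and (12), the divergence in either direction is $O(n\tau^2\rho_3^2)$.

**Part (iv), with $n_0<n$.** Use the same pair. If the entries of $m_{\mathsf T}$ are at least $\eta$, those of the perturbed column are at least $\eta/2$. By (13) and the $\chi^2$ bound, the audit adds $O(n_0\tau^2\kappa^2)$ to (11). The total is $O(\tau^2(n\rho_3^2+n_0\kappa^2))$, as required.

In each part, the three inequalities together give $\epsilon\gtrsim\mathcal E(\gamma)$. If $\rho_2=0$ or $\gamma=0$, they rule out every sufficiently small $\epsilon$, which gives the same conclusion. □

### A.7 Proof of Proposition 1

A known invertible channel identifies $\theta$, because $q_{ij}=M^{-1}r_{ij}$ determines $a_i$, $b_j$ and $k_{ij}$ in turn. This is Theorem 1(ii) of Anonymous (2026).

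For the negative claims, note that after any small change to $a$ and $b$, the choice $k'_{ij}=p_{ij}/(a'_ib'_j)$ preserves all success rates.

If $M$ is singular, choose a unit vector $(s,t)$ with $su+tv=0$. Put $a'_i=(1+\tau s)a_i$ and $b'_j=(b_j+\tau t)/(1+\tau s)$. Then $a'_i(u+b'_jv)=a_i(u+b_jv)$, so (1) is unchanged.

If $M$ is unknown, take $x>1$ close to 1. Keep $a$, $m_{\mathsf I}$ and $m_{\mathsf X}$ fixed, and set

$$1-b'_j=x(1-b_j),\qquad m'_{\mathsf T}=m_{\mathsf T}/x+(1-1/x)\,m_{\mathsf X}.$$

Then $(1-b'_j)m'_{\mathsf T}+b'_jm_{\mathsf X}=(1-b_j)m_{\mathsf T}+b_jm_{\mathsf X}$, so (1) is again unchanged. □
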